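# Improved Bayes Risk Can Reduce Social Welfare in Every Symmetric Market Without a Monoculture

Claude

*Autonomous unpublished manuscript*

## Abstract

Jagadeesan, Jordan, Steinhardt and Haghtalab showed that better data representations can leave users worse off when model-providers compete. Their theory treats noiseless users and unrestricted predictors. We characterize the phenomenon for every finite class of classifiers and every level of user noise, allowing mixed and correlated equilibria. With at least three equally reputed providers, some enlargement of the class lowers Bayes risk and raises the social loss of every equilibrium if and only if monoculture is not already an equilibrium. A linear program gives the exact worst social loss over all enlargements, and we find the exact largest factor by which welfare can fall. For linear classifiers on data that put little mass on any hyperplane, one added feature nearly attains the worst loss. For unrestricted predictors, we replace the earlier multi-class bounds by an exact formula. Among all numbers of providers and all market reputations, only two equally reputed providers are immune to the effect.

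## 1 Introduction

Larger pretrained models tend to yield better representations, and better representations let a single model-provider predict more accurately. A user who chooses among several providers, however, also benefits when those providers make different mistakes. An advance that makes their predictors more alike can cost that user more than it gains them.

Jagadeesan et al. [JJSH23] established this effect in a model of competing classifiers. For noiseless users and unrestricted predictors, they proved three results about the equilibrium social loss:

- an exact formula for two classes (their Proposition 2);
- upper and lower bounds for more classes (their Proposition 3);
- an exact formula for two classes and two providers with unequal reputations (their Proposition 4).

They studied linear predictors and noisy users by simulation. They left open the extension of the theory to general function classes and reputations, and the characterization of the non-monotone regimes. We therefore ask: *which markets can be harmed by a better representation, and by how much?*

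Our main result (Proposition 2) answers this question instance by instance for $m\ge3$ equally reputed providers. Take any population, any finite function class and any level of user noise. Either it is an equilibrium for all providers to use the same predictor, or adding one more accurate predictor makes *every* new equilibrium worse for users than *every* old one. The worst social loss reachable in this way is the value of an explicit linear program. Welfare can fall by a factor approaching $2$ when users are noiseless, and we determine the exact factor for every $m$ and noise level (Proposition 3).

The explanation is that an equilibrium market must beat each available predictor by a fixed ratio. With noiseless users, the users whom the market serves correctly and a given predictor does not must outnumber the users of the reverse kind by $m-1$ to one. The same ratio is what a *single* predictor needs in order for all providers to adopt it. A market in which providers differ has accuracy to spare under this constraint. So a new predictor can displace all the old ones while being less accurate than the market they formed.

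We then solve the stylized setup of [JJSH23] for any number of classes and any noise level (Section 3.4). For unequal reputations, we identify exactly which markets admit harmful improvements, and we approximate the social loss for every function class when reputation is dispersed (Section 3.5). Section 4 treats linear classifiers.

### 1.1 Related work

Our results relate to work on *competition between predictors* and on *the welfare effects of information*.

**Competition between predictors.** We use the model of [JJSH23], which builds on Ben-Porat and Tennenholtz [BT17, BT19]. The idea that better representations harm users by inducing monoculture is due to [JJSH23]. Einav and Rosenfeld [ER25] study a variant in which users leave if no provider is correct. They express best responses as weighted classification, a view we also use. Wei, Shi and Zhang [WSZ26] study platforms choosing among generative models. They give conditions for homogeneous equilibria and an example in which a larger model pool lowers welfare. Kleinberg and Raghavan [KR21] exhibit a related paradox in hiring. These works show that harm can occur. We characterize the instances on which it can occur and compute the worst resulting loss.

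**Welfare effects of information.** Ferguson, Paccagnan and Marden [FPM23] bound the harm from public information in coverage games using the price of anarchy. With marginal-contribution utilities, they obtain a tight factor of $2$ for worst-case equilibria. This factor is familiar from valid utility games [V02], and our equilibrium inequality follows the standard method of summing deviation constraints [R15]. Our game is constant-sum and has noisy users, and our main bound is tight on each instance.

Our refinements split a prior into posteriors as in Bayesian persuasion [KG11], and resemble the extremal markets of Bergemann, Brooks and Morris [BBM15]. The equilibria in Proposition 4 follow a divisor method of apportionment [BY82]. Xu et al. [X+23] give a similar characterization for players sharing bandit arms. The link between competition and logarithmic objectives in Proposition 7 goes back to Bell and Cover [BC80].

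## 2 Model

A user $z$ is drawn from a non-atomic probability space and has a label $y(z)$ among $K\ge2$ classes. Any distribution over inputs and labels can be made non-atomic by attaching an independent uniform variable. A predictor $f$ is a measurable map from users to labels, and we write $a_f(z)=\mathbf 1[f(z)=y(z)]$. There are $m\ge2$ providers, each choosing from a finite nonempty class $\mathcal F$.

A *representation* is a map $x(z)$ taking finitely many values, each with positive probability. The class $\mathcal F_{\rm all}(x)$ contains all predictors that depend only on $x$. We say that $x'$ *refines* $x$ if $x$ is a function of $x'$.

**User decisions.** Provider $j$ has reputation $w_j>0$, where $\sum_jw_j=1$. Let $v=\min_jw_j$. Users follow the weighted logit rule with noise $c$, which we parametrize by $\theta=e^{-1/c}\in[0,1)$. A user picks provider $j$ with probability $\pi_j$ proportional to $w_j$ if $j$ is correct, and to $\theta w_j$ otherwise. If all providers are wrong, then $\pi_j=w_j$, including in the noiseless case $\theta=0$. Put
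$$s(t)=\theta+(1-\theta)t,\qquad g(t)=t/s(t),\qquad g(0)=0.$$
If the correct providers have total reputation $t$, the user receives a correct prediction with probability $g(t)$.

**Model-provider incentives.** Provider $j$ maximizes its market share $\mathbb E[\pi_j]$. By an *equilibrium* we mean a correlated equilibrium: a distribution $\sigma$ over profiles such that no provider gains by applying a map $\mathcal F\to\mathcal F$ to its own predictor. Equilibria form a nonempty compact set containing all pure and mixed Nash equilibria. A *monoculture* is a profile in which all providers use the same predictor.

**Quality of market outcomes.** The social loss $\mathrm{SL}(\sigma)$ is the probability that a user receives a wrong prediction, and the welfare is $\mathrm{SW}=1-\mathrm{SL}$. The Bayes risk is $\mathrm{OPT}(\mathcal F)=\min_{f\in\mathcal F}\mathbb E[1-a_f]$.

An *improvement* of $\mathcal F$ is a finite class $\mathcal F'\supseteq\mathcal F$. Refining a representation and adding a feature to a linear model are examples. An improvement is **harmful** if $\mathrm{OPT}(\mathcal F')<\mathrm{OPT}(\mathcal F)$ and every equilibrium under $\mathcal F'$ has strictly larger social loss than every equilibrium under $\mathcal F$.

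## 3 Non-monotonicity of Equilibrium Social Loss for General Function Classes

We begin with an example (Section 3.1), characterize harmful improvements (Section 3.2), and find their largest effect (Section 3.3). We then turn to unrestricted predictors (Section 3.4) and unequal reputations (Section 3.5). Proofs are in Appendix A.

### 3.1 A simple example

Consider three equally reputed providers, noiseless users, three equally likely labels and no features. The Bayes risk is $2/3$. At a pure equilibrium each provider offers a different label, so the social loss is $0$.

Now add a hint that equals the true label with probability $0.52$ and each other label with probability $0.24$. If all providers follow the hint, each has share $1/3$. A provider who switches to another label gets only $0.24+0.24/3=0.32$. In fact, following the hint is the only equilibrium, by Proposition 1 below. The Bayes risk has fallen to $0.48$, and the social loss has risen to $0.48$.

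### 3.2 Characterization of harmful improvements

The relevant parameter of the market is
$$\kappa=\frac{s(v)}{s(1-v)}\in(0,1].$$
With equal reputations, $\kappa=\frac{1+(m-1)\theta}{m-1+\theta}$. For $[0,1]$-valued functions $h,a$ of the user, define the *margin*
$$M_\kappa(h,a)=\kappa\,\mathbb E[h(1-a)]-\mathbb E[(1-h)a].$$
A predictor $f^\circ\in\mathcal F$ is *dominant* if $M_\kappa(a_{f^\circ},a_f)\ge0$ for all $f\in\mathcal F$. It is *strictly dominant* if the inequality is strict whenever $\mathbb P[a_f\ne a_{f^\circ}]>0$.

**Proposition 1.** *Let $m$, the reputations and $\theta$ be arbitrary. The monoculture at $f^\circ$ is an equilibrium if and only if $f^\circ$ is dominant. If $f^\circ$ is strictly dominant, then every equilibrium has social loss $\mathbb E[1-a_{f^\circ}]=\mathrm{OPT}(\mathcal F)$.*

We attach two quantities to a class:
$$U_\kappa(\mathcal F)=\max\big\{\mathbb E[1-h]\ :\ 0\le h\le1,\ \ M_\kappa(h,a_f)\ge0\ \text{ for all }f\in\mathcal F\big\},\tag{1}$$
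$$\gamma(\mathcal F)=\min_{f^\circ\in\mathcal F}\ \max_{f\in\mathcal F}\ \big(-M_\kappa(a_{f^\circ},a_f)\big)\ \ge0.$$
In (1) we may take $h$ constant on the cells of the partition generated by the $a_f$, so (1) is a finite linear program. By Proposition 1, $\gamma(\mathcal F)=0$ exactly when some monoculture is an equilibrium.

**Proposition 2 (main result).** *Let there be $m\ge3$ equally reputed providers, and let $\theta\in[0,1)$. There is a constant $C=C(m,\theta)\in(0,1)$ such that the following hold for every population and every class $\mathcal F$.*

*(a) Every equilibrium under $\mathcal F$ has social loss at most $U_\kappa(\mathcal F)-C\gamma(\mathcal F)^2$.*

*(b) Every equilibrium under every improvement of $\mathcal F$ has social loss at most $U_\kappa(\mathcal F)$. For each $\varepsilon\in(0,1)$, adding a single predictor can make both the Bayes risk and the social loss of every equilibrium equal to $(1-\varepsilon)U_\kappa(\mathcal F)$.*

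*(c) $\mathcal F$ has a harmful improvement if and only if no monoculture is an equilibrium under $\mathcal F$.*

To interpret (1), let $h(z)$ be the probability that an equilibrium market serves user $z$ correctly. We show that this $h$ is feasible. Conversely, every feasible $h$ is, up to a small perturbation, the accuracy profile of a single predictor that all providers would adopt. Part (a) supplies the gap between the two: when providers disagree, their $h$ can be modified into a feasible point with larger loss.

### 3.3 The largest possible decrease in welfare

Define
$$\rho(m,\theta)=\max_{1\le n\le m-1}\left[\frac{n}{n+(m-n)\theta}+\frac{m-n}{m-1+\theta}\right].$$

**Proposition 3.** *Let there be $m\ge3$ equally reputed providers. If $\sigma$ is an equilibrium under $\mathcal F$ and $\sigma'$ is an equilibrium under an improvement, then*
$$\mathrm{SW}(\sigma)\le\rho(m,\theta)\,\mathrm{SW}(\sigma').$$
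*The constant is optimal for every $m$ and $\theta$. It is approached on instances where the ratio is the same for all pure $\sigma$ and all $\sigma'$. If $\theta=0$, the inequality holds with constant $2$ for all $m\ge2$ and all reputations.*

We have $\rho(m,0)=2$. For fixed $\theta>0$ and $m\to\infty$,
$$\rho(m,\theta)\to\max_{0\le t\le1}\big(g(t)+1-t\big)=\frac2{1+\sqrt\theta}.$$
Thus for general classes, the effect persists with noisy users and arbitrarily many providers.

### 3.4 Exact formulas for unrestricted predictors

We now take $\mathcal F=\mathcal F_{\rm all}(x)$, the stylized setup of [JJSH23]. Let $p_i(x)=\mathbb P[y=i\mid x]$, with sorted values $p_{(1)}\ge p_{(2)}\ge\cdots$. Define
$$\Delta_0=\frac1{1+(m-1)\theta}-\frac1m,\qquad \Delta_n=\frac1{n+1+(m-n-1)\theta}-\frac{\theta}{n+(m-n)\theta}\quad(1\le n<m).$$

**Proposition 4.** *Let there be $m\ge3$ equally reputed providers, and let $N_i(x)$ count those who predict $i$ at $x$. A pure profile is an equilibrium if and only if, at every $x$, the pairs $(i,n)$ with $0\le n<N_i(x)$ index $m$ largest entries of the array $(p_i(x)\Delta_n)_{i,n}$. Its social loss is*
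$$\mathbb E\sum_ip_i(x)\big(1-g(N_i(x)/m)\big).$$
*If $\theta=0$ and the positive entries of each array are distinct, every pure equilibrium has social loss*
$$\mathbb E\sum_{r:\,p_{(r)}>0}p_{(r)}\cdot\mathbf 1\left[\ \sum_{i\le r}\left\lfloor\frac{m\,p_{(i)}}{(m-1)\,p_{(r)}}\right\rfloor>m\right].\tag{2}$$

This closes the gap between the bounds in Proposition 3 of [JJSH23]. For $K=2$, write $\alpha=p_{(2)}$. Then (2) reduces to their formula $\mathbb E[\alpha\,\mathbf 1[\alpha<1/m]]$.

Next we allow only those improvements that come from refining $x$. For $\lambda\in[0,1)$, let
$$\Lambda_\lambda(p)=\max_{S\neq\emptyset}\frac{\sum_{i\in S}p_i}{1+(|S|-1)\lambda},$$
where $S$ ranges over sets of labels.

**Proposition 5.** *Let there be $m\ge3$ equally reputed providers. The supremum of the social loss over all refinements $x'$ of $x$ and all equilibria under $\mathcal F_{\rm all}(x')$ is*
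$$1-\mathbb E\,\Lambda_\kappa(p(x)).$$
*A harmful refinement exists if and only if $p_{(2)}(x)>\kappa\,p_{(1)}(x)$ for some value of $x$.*

For two classes and noiseless users, the supremum is $\mathbb E[\min(\alpha,1/m)]$. Every input with $\alpha>1/m$, which contributes zero loss at a pure equilibrium, can be refined so that it contributes almost $1/m$.

### 3.5 Generalization to unequal market reputations

The theory in [JJSH23] covers unequal reputations only for two providers and noiseless users. The next result covers every market.

**Proposition 6.** *Fix $m\ge2$, the reputations and $\theta\in[0,1)$. If $m=2$ and $w_1=w_2$, no improvement of any class is harmful. In every other case, there is a binary task on which refining the trivial representation by one bit is harmful.*

The construction places the minority label just above the frequency at which a least-reputed provider wants to serve it. The main difficulty is that providers may randomize, so the minority may be served only rarely. We show that it is still served often enough at every equilibrium.

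We also obtain bounds for each instance. Let $\bar\kappa=s(w_{\max})/s(1-w_{\max})$ if $\theta>0$, and $\bar\kappa=1/(m-1)$ if $\theta=0$. With equal reputations, $\bar\kappa=\kappa$. For a distribution $\mu$ on $\mathcal F$, let $A_\mu(z)=\mathbb E_{f\sim\mu}\,a_f(z)$.

**Proposition 7.** *Let the class and reputations be arbitrary.*

*(a) The supremum of the equilibrium social loss over improvements of $\mathcal F$ lies between $U_\kappa(\mathcal F)$ and $U_{\bar\kappa}(\mathcal F)$.*

*(b) Let $\theta>0$, and let $\mu^*$ maximize $\mathbb E\log s(A_\mu)$. Every equilibrium $\sigma$ under $\mathcal F$ satisfies*
$$\big|\mathrm{SW}(\sigma)-\mathbb E\,g(A_{\mu^*})\big|\le\sqrt{\frac{\sum_jw_j^2}{\theta(1-\theta)}}.$$
*For $\mathcal F=\mathcal F_{\rm all}(x)$, we have $\mathbb E\,g(A_{\mu^*})=\mathbb E\,\Lambda_\theta(p(x))$.*

**Discussion.** The function $\Lambda_\theta$ is convex, so refining $x$ cannot decrease $\mathbb E\,\Lambda_\theta(p(x))$. With noisy users and unrestricted predictors, the harm therefore vanishes as reputation becomes dispersed. Proposition 3 shows that this fails for general classes.

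## 4 Non-monotonicity for Linear Predictors

Let the labels be $\pm1$, and let $x$ take finitely many values in $\mathbb R^d$, where $d\ge1$. The class $\mathcal F_{\rm lin}(x)$ consists of the predictors $\operatorname{sgn}\ell(x)$ with $\ell$ affine, where $\operatorname{sgn}0=1$. Let $\beta$ be the largest probability that $x$ assigns to an affine hyperplane.

**Proposition 8.** *Let there be $m\ge3$ equally reputed providers, and let $\mathcal F=\mathcal F_{\rm lin}(x)$ have $\mathrm{OPT}(\mathcal F)>0$. Suppose that*
$$\frac{\beta}{\kappa\,\mathrm{OPT}(\mathcal F)}<\varepsilon<1.$$
*Then there is a finite-valued real feature $t$ such that, under $\mathcal F_{\rm lin}(x,t)$, the Bayes risk and the social loss of every equilibrium equal $(1-\varepsilon)U_\kappa(\mathcal F)$. In particular, if $\beta<\kappa C\gamma(\mathcal F)^3$, then adding one suitable feature is harmful.*

A new feature introduces many predictors, and we must rule out useful combinations of $t$ with $x$. We let the sign of $t$ encode the predictor from Proposition 2, and spread its magnitude over many scales. At almost every scale, a linear classifier then either follows $t$ alone or almost ignores it. The proof is in Appendix B.

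**Discussion.** Suppose the population consists of $N$ independent samples from a distribution in which $x$ has a density. Then $\beta\le d/N$ almost surely. By uniform convergence for VC classes, $\gamma$ converges almost surely to its value for halfspaces under that distribution. If this value is positive, a harmful feature exists for all large $N$.

The value is positive for a mixture of two distinct equal-variance Gaussians on the line, as in Setting 2 of [JJSH23]. A suboptimal classifier has negative margin against the optimal threshold. The optimal threshold has negative margin against a nearby threshold, because the labels between the two are almost balanced and $\kappa<1$. Margins are continuous on the unit sphere of coefficients, so compactness gives $\gamma>0$.

## 5 Discussion of Model Assumptions

**Predictors.** Our predictors are deterministic and are evaluated by zero-one loss, as in the theoretical results of [JJSH23]. Providers may randomize over predictors. The simulations in [JJSH23] instead feed fractional losses of sigmoid and softmax predictors into the logit rule, and our results do not cover that variant.

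**Improvements.** All providers share one class, and improvements preserve all old predictors. Our harmful improvements are designed using the joint distribution of inputs and labels. They show what a decrease in Bayes risk can and cannot guarantee. They do not show that a particular pretraining procedure is harmful.

## 6 Discussion

With equal reputations, a market can be harmed by a more accurate predictor precisely when monoculture is unstable, and (1) gives the worst resulting loss. With unequal reputations, we have identified exactly which markets are vulnerable, but Proposition 7(a) only brackets the worst loss on a given instance. Closing that gap remains open, as does extending Proposition 8 to more than two classes.

## Appendix A. Additional Results and Proofs for Section 3

Write $M=M_\kappa$. We have
$$M(h,a)=\mathbb E\big[h(\kappa+(1-\kappa)a)\big]-\mathbb E a.\tag{3}$$
Thus $M$ is affine and $1$-Lipschitz in $L^1$ in each argument. Also $M(h,a)\le\mathbb Eh-\mathbb Ea$. It follows that dominant predictors attain the Bayes risk, and that $U_\kappa(\mathcal F)\le\mathrm{OPT}(\mathcal F)$.

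### A.1 Marginal shares and an equilibrium inequality

Consider a provider of reputation $w$, and a user on whom its correct rivals have total reputation $V\in\{0\}\cup[v,1-w]$. If the provider is correct, its share is $\pi^+=w/s(V+w)$. If it is wrong, its share is $\pi^-=\theta w/s(V)$, read as $w$ when $V=0$. Direct calculation gives
$$\pi^+-\pi^-=(1-\theta)w(1-w)\,\varphi_w(V),\tag{4}$$
where $\varphi_w(0)=1/s(w)$ and, for $V>0$,
$$\varphi_w(V)=\frac{R}{(1-w)(R+w)(R+\theta w)},\qquad R=s(V)-\theta w\in[\theta(1-w),\,1-w].$$
Here $R+w=s(V+w)$. The formula also holds at $V=0$ when $\theta>0$. Note that $\varphi_w(1-w)=1/s(1-w)$. With equal reputations and $V=n/m$, the difference (4) is $\Delta_n$.

**Lemma 1.**

*(a) $\varphi_w(V)\le\dfrac1{s(1-w)s(V+w)}$. Equivalently, $s(1-w)\,w\,\varphi_w(V)\le\pi^+$.*

*(b) $s(w)\,w\,\varphi_w(V)\ge\pi^-$, strictly if $V>0$.*

*(c) $1/s(1-v)\le\varphi_w(V)\le1/s(v)$. If $m\ge3$, the first inequality is strict when $w>v$, and the second is strict when $V>0$.*

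*(d) With $m\ge3$ equal reputations, $\Delta_0>\Delta_1>\dots>\Delta_{m-1}>0$.*

*Proof.* Parts (a) and (b) are immediate at $V=0$. For $V>0$, they follow respectively from
$$\frac R{R+\theta w}\le\frac{1-w}{s(1-w)}\qquad\text{and}\qquad\frac R{R+w}>\frac{\theta(1-w)}{s(w)}.$$

For (c), the function
$$1/\varphi_w=(1-w)\big(R+(1+\theta)w+\theta w^2/R\big)\tag{5}$$
is convex in $R$. Its endpoint values give $1/\varphi_w\le\max\{s(w),s(1-w)\}$ when $\theta>0$, and continuity extends this to $\theta=0$. Since $v\le w\le1-v$, the lower bound follows. It is strict if $w>v$ and $m\ge3$, since then $w<1-v$.

The upper bound is clear at $V=0$. If $V\ge v$, part (a) gives
$$1/\varphi_w(V)\ge s(1-w)s(v+w)=s(v)+(1-\theta)^2w(1-w-v).$$
The last term is nonnegative, and it is positive when $m\ge3$.

For (d), part (c) gives $\Delta_0>\Delta_1$. For $V\ge w$ we have $R\ge V\ge w$, and (5) is strictly increasing in this range. ∎

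For an equilibrium $\sigma$, let $h(z)=\mathbb E_\sigma\sum_ja_{f_j}(z)\pi_j(z)$, so that $\mathrm{SW}(\sigma)=\mathbb Eh$. Let $b(z)$ be the probability under $\sigma$ that some, but not all, providers are correct on $z$.

**Lemma 2.** *Every equilibrium satisfies $M_{\bar\kappa}(h,a_f)\ge0$ for every available predictor $f$. With equal reputations, there is $\zeta=\zeta(m,\theta)\in(0,1]$ such that*
$$M(h,a_f)\ge\zeta\,\mathbb E[a_fb].\tag{6}$$

*Proof.* Write $a_j=a_{f_j}$, and let $V_j$ be the total reputation of $j$'s correct rivals. Provider $j$ does not gain by always playing $f$. By (4) and Lemma 1(a,b),
$$0\ge\mathbb E\big[(a_f-a_j)\,s(w_j)w_j\varphi_{w_j}(V_j)\big]\ge\mathbb E[a_f(1-a_j)\pi_j]-\frac{s(w_j)}{s(1-w_j)}\,\mathbb E[(1-a_f)a_j\pi_j].$$
Summing over $j$ proves the first claim when $\theta>0$.

With equal reputations and any $\theta$, let $\zeta$ be the minimum of $1$ and the slacks in Lemma 1(b) at $V=1/m,\dots,(m-1)/m$. Whenever $f$ is correct and some but not all providers are correct, a wrong provider contributes an additional $\zeta$ to the sum. This proves (6).

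For $\theta=0$ and arbitrary reputations, sum the unnormalized gains from switching to $f$. If $f$ is correct, the sum is $\sum_j(1-w_j)=m-1$ when all providers are wrong, and is nonnegative otherwise. If $f$ is wrong, the sum is $0$ when all providers are wrong, and is at least $-1$ otherwise. Hence $(m-1)\mathbb E[a_f(1-h)]\le\mathbb E[(1-a_f)h]$. ∎

### A.2 Proofs for Section 3.2

*Proof of Proposition 1.* By (4), a provider of reputation $w$ who leaves the monoculture for $f$ gains a positive multiple of
$$\frac{\mathbb E[a_f(1-a_{f^\circ})]}{s(w)}-\frac{\mathbb E[a_{f^\circ}(1-a_f)]}{s(1-w)}.$$
The ratio $s(w)/s(1-w)$ increases with $w$. So no provider gains exactly when $M(a_{f^\circ},a_f)\ge0$.

Against arbitrary rivals, Lemma 1(c) shows that switching from $f$ to $f^\circ$ gains at least
$$(1-\theta)w(1-w)\,M(a_{f^\circ},a_f)/s(v).$$
Under strict dominance, an equilibrium therefore uses only predictors with $a_f=a_{f^\circ}$ almost surely. ∎

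**Lemma 3.** *For any reputations and any $\varepsilon\in(0,1)$, there is a predictor $f^\circ$ of risk $(1-\varepsilon)U_\kappa(\mathcal F)$ that is strictly dominant in $\mathcal F\cup\{f^\circ\}$.*

*Proof.* Let $h^*$ be an optimizer of (1) that is constant on cells. By non-atomicity, some predictor $f^\circ$ is correct on a fraction $(1-\varepsilon)h^*+\varepsilon$ of each cell. For $f\in\mathcal F$,
$$M(a_{f^\circ},a_f)=(1-\varepsilon)M(h^*,a_f)+\varepsilon\kappa\,\mathbb E[1-a_f].$$
This is positive unless $f$ has risk zero. In that case $U_\kappa(\mathcal F)=0$, so $a_{f^\circ}=a_f$ almost surely. ∎

*Proof of Proposition 2.* Here $\kappa=\bar\kappa<1$. Part (b) follows from Lemmas 2 and 3 and Proposition 1. For (a), fix an equilibrium and put $\bar b=\mathbb Eb$ and $e=\mathbb E[1-h]$.

**Providers must disagree.** Let $\bar a=\mathbb E_\sigma a_{f_1}$. When all providers are correct or all are wrong, the market is correct exactly when provider 1 is. Hence $|h-\bar a|\le b$. Averaging Lemma 2 over the law of $f_1$ gives $M(h,\bar a)\ge0$. By the Lipschitz property,
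$$(1-\kappa)\,\mathbb E[\bar a(1-\bar a)]=-M(\bar a,\bar a)\le\bar b.$$
Since $\mathbb E_\sigma|a_{f_1}-\bar a|=2\bar a(1-\bar a)$, some $f^\circ\in\mathcal F$ satisfies $\mathbb E|a_{f^\circ}-h|\le3\bar b/(1-\kappa)$. Lemma 2 and the Lipschitz property now give
$$\gamma(\mathcal F)\le3\bar b/(1-\kappa).\tag{7}$$

**Disagreement leaves room in (1).** Set
$$\xi=\min\Big\{\frac1{2m},\frac\zeta4\Big\},\qquad\eta=\xi\bar b,\qquad\delta=\xi\Big(e+\frac{(1-\kappa)\bar b}m\Big),\qquad h'=h-\delta b+\eta(1-h).$$
We have $h\ge b/m$ because $g(t)\ge t$. Since $\delta\le2\xi\le1/m$, it follows that $0\le h'\le1$. Moreover,
$$\mathbb E[h-h']=\delta\bar b-\eta e=\eta(1-\kappa)\bar b/m.\tag{8}$$

To check that $h'$ is feasible, fix $f\in\mathcal F$ and write
$$G=M(h,a_f),\qquad P=\mathbb E[a_f(1-h)],\qquad Q=\mathbb E[a_fb].$$
Then $G+P=\kappa\,\mathbb E[(1-a_f)h]\ge\kappa(\bar b-Q)/m$, so $G+P+Q\ge\kappa\bar b/m$. By (6), $Q\le G/\zeta$. Hence $\delta Q\le G/2$ and $\eta(G+Q)\le G/2$. Using (3) and (8),
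$$\begin{aligned}M(h',a_f)&=G-(1-\kappa)\delta Q+(1-\kappa)\eta P-\kappa\eta(1-\kappa)\bar b/m\\&\ge(1-\kappa)\eta\,\big(G+Q+P-\kappa\bar b/m\big)\ \ge0.\end{aligned}$$
Therefore $U_\kappa(\mathcal F)\ge e+\xi(1-\kappa)\bar b^2/m$. Together with (7), this proves (a) with $C=\xi(1-\kappa)^3/(9m)$.

**Characterization.** Suppose $\gamma(\mathcal F)>0$. By (a), $U_\kappa(\mathcal F)>0$, and for small $\varepsilon$ the value $(1-\varepsilon)U_\kappa(\mathcal F)$ exceeds every old equilibrium loss. This value is also less than $\mathrm{OPT}(\mathcal F)$, so the improvement in (b) is harmful.

If $\gamma(\mathcal F)=0$, a monoculture equilibrium has loss $\mathrm{OPT}(\mathcal F)\ge U_\kappa(\mathcal F)$. By (b), no improvement is harmful. ∎

### A.3 Proof for Section 3.3

*Proof of Proposition 3.* **Upper bound.** Fix any profile from $\mathcal F$, and let $t(z)$ be the fraction of its $m$ predictors that are correct. Its welfare is $\mathbb Eg(t)$. Let $h$ correspond to $\sigma'$. Averaging Lemma 2 over these predictors gives $\mathbb E[t(1-h)]\le\kappa\,\mathbb E[(1-t)h]$. Since $t=0$ or $t\ge1/m$, we have $g(t)\le t/s(1/m)$. Thus
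$$\mathbb Eg(t)\le\mathbb E[g(t)h]+\frac{\mathbb E[t(1-h)]}{s(1/m)}\le\mathbb E\left[h\left(g(t)+\frac{1-t}{s(1-1/m)}\right)\right].$$
At $t=n/m$, the inner expression is the $n$th term in the definition of $\rho$. Its value at $n=m$ is $1$. Its value at $n=0$ is $m/(m-1+\theta)$, which lies between $1$ and its value at $n=1$. So the right side is at most $\rho\,\mathbb Eh$. Averaging over $\sigma$ proves the bound.

If $\theta=0$, the welfare of a profile does not depend on reputations, and Lemma 2 holds with constant $1/(m-1)$. The same calculation then gives the factor $2$ for every market.

**Tightness.** Let $n$ attain the maximum defining $\rho$. Divide the users into groups A and B, with masses in the ratio $1:(1-\varepsilon)\kappa(m-n)$. Give each user a set $T\subseteq\{1,\dots,m\}$, uniform among the $n$-element sets in A and among the singletons in B. Let $\mathcal F=\{f^1,\dots,f^m\}$, where $f^k$ is correct exactly when $k\in T$.

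The pure equilibria are exactly the profiles that use every $f^k$ once. To evaluate a switch from $f^k$ to $f^l$, pair each $T$ containing $k$ but not $l$ with the equally likely set $T'=(T\setminus\{k\})\cup\{l\}$. The provider becomes wrong on $T$ and correct on $T'$.

- If all predictors are used once, it has more correct rivals on $T'$ than on $T$. The switch loses by Lemma 1(d).
- If $f^k$ is repeated and $f^l$ is unused, it has fewer correct rivals on $T'$. The switch gains.

Add a predictor $f^\circ$ that is correct exactly on A. Its margin against each $f^k$ is $\kappa\,\mathbb P[\mathrm A](1-n/m)-\mathbb P[\mathrm B]/m>0$. By Proposition 1, every new equilibrium has welfare $\mathbb P[\mathrm A]$. The ratio of old to new welfare is
$$g(n/m)+(1-\varepsilon)\kappa(m-n)g(1/m)=g(n/m)+(1-\varepsilon)\frac{m-n}{m-1+\theta},$$
which tends to $\rho$ as $\varepsilon\to0$. ∎

### A.4 Proofs for Section 3.4

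Suppose that $x'$ refines $x$. Under $\mathcal F_{\rm all}(x')$, a provider can change its predictions at one value of $x$ alone, and utility is additive over values of $x$. So every equilibrium restricts to an equilibrium for each conditional population. For pure profiles the converse also holds. This is the decomposition used in Lemma 1 of [JJSH23].

*Proof of Proposition 4.* Fix $x$. Moving from label $i$ to label $k\ne i$ changes a provider's conditional share by $p_k\Delta_{N_k}-p_i\Delta_{N_i-1}$. By Lemma 1(d), no such move gains exactly when every entry with $n<N_i$ is at least every remaining entry of the array. The loss formula follows from the definition of $g$.

If $\theta=0$, then $\Delta_0=(m-1)/m$ and $\Delta_n=1/(n+1)$ for $n\ge1$. The label of rank $r$, with $p_{(r)}>0$, is offered exactly when at most $m$ entries are at least $u=p_{(r)}(m-1)/m$. Labels of rank $i>r$ contribute no such entries. A label of rank $i\le r$ contributes $\min\{m,\lfloor p_{(i)}/u\rfloor\}$ of them. The floor for $i=r$ is $1$, so removing the cap at $m$ does not affect whether the total exceeds $m$. This gives (2). ∎

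**Lemma 4.** *For any reputations with $\kappa<1$ and any $\varepsilon\in(0,1)$, there is a label-valued hint $f^\circ$ that is strictly dominant in $\mathcal F_{\rm all}(x,f^\circ)$ and has risk $(1-\varepsilon)(1-\mathbb E\Lambda_\kappa(p(x)))$.*

*Proof.* Condition on $x$, and write $\Lambda=\Lambda_\kappa(p)$. By definition, $\max_S\sum_{i\in S}(p_i-\kappa\Lambda)=(1-\kappa)\Lambda$. Hence
$$q_i=\frac{(p_i-\kappa\Lambda)_+}{(1-\kappa)\Lambda}\tag{9}$$
is a probability vector. Choose the hint so that
$$\mathbb P[f^\circ=k,\,y=i\mid x]=(1-\varepsilon)q_k\Big(\min(p_i,\kappa\Lambda)+(1-\kappa)\Lambda\mathbf 1[i=k]\Big)+\varepsilon p_i\mathbf 1[i=k].$$
Summing over $k$ gives $p_i$, so non-atomicity allows this choice.

The entry with $i=k$ is $(1-\varepsilon)q_k\Lambda+\varepsilon p_k$, and summing these entries gives the stated risk. Each entry with $i\ne k$ is at most $(1-\varepsilon)\kappa q_k\Lambda$. A hint $k$ occurs only if $p_k>0$, and then each entry with $i\ne k$ is strictly less than $\kappa$ times the entry with $i=k$. So every cell of $(x,f^\circ)$ on which a predictor $f$ departs from the hint contributes positively to $M(a_{f^\circ},a_f)$. ∎

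*Proof of Proposition 5.* Condition on $x$, and let $\mathcal F_0$ be the class of constant predictors. If $h$ is feasible in (1) for $\mathcal F_0$, then (3) gives
$$p_i\le\kappa\,\mathbb Eh+(1-\kappa)\,\mathbb E\big[h\,\mathbf 1[y=i]\big].$$
Summing over $i\in S$ yields $\mathbb Eh\ge\Lambda_\kappa(p)$, so $U_\kappa(\mathcal F_0)\le1-\Lambda_\kappa(p)$. Proposition 2(b), applied to each conditional population, gives the upper bound on the supremum. Lemma 4 and Proposition 1 give the matching lower bound.

Next, $\gamma(\mathcal F_0)=(p_{(2)}-\kappa p_{(1)})_+$. Suppose this is positive for some $x$. By Proposition 2(a), all old equilibrium losses lie a fixed amount below $1-\mathbb E\Lambda_\kappa$. That value is at most the old Bayes risk, since $\Lambda_\kappa\ge p_{(1)}$. So Lemma 4 gives a harmful refinement for small $\varepsilon$. Otherwise a Bayes-optimal predictor is dominant, and Proposition 2(c) rules out harm. ∎

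### A.5 Proofs for Section 3.5

*Proof of Proposition 6.* For two equally reputed providers, $\kappa=\bar\kappa=1$. A predictor of minimum risk is dominant, so some old equilibrium has loss $\mathrm{OPT}(\mathcal F)$. By Lemma 2, every new equilibrium has loss at most $\mathrm{OPT}(\mathcal F)$.

In every other market, $v<1/2$ and $\kappa<1$. Put
$$\tau=\frac\kappa{1+\kappa}=\frac{s(v)}{1+\theta}<\frac12.$$
Take the trivial representation with $\mathbb P[y=1]=\alpha=\tau+\varepsilon<1/2$. Then $1-\Lambda_\kappa=\tau$. Lemma 4 provides one-bit refinements whose Bayes risk and equilibrium loss are below $\tau$ but arbitrarily close to it. By compactness, it suffices to show that for small $\varepsilon>0$, every old equilibrium has loss less than $\tau$. Constants in $O(\cdot)$ below depend only on the reputations and $\theta$.

If all providers predict $0$, the loss is $\tau+\varepsilon$. If exactly one provider predicts $1$ and it has reputation $v$, the loss is
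$$\alpha(1-g(v))+(1-\alpha)(1-g(1-v))=\tau-\frac{v(1-\theta)}{1+\theta}+O(\varepsilon).\tag{10}$$
Suppose rivals of total reputation $V$ predict $1$. By (4), a provider of reputation $w$ who switches from $0$ to $1$ gains $(1-\theta)w(1-w)$ times
$$D_w(V)=\alpha\,\varphi_w(V)-(1-\alpha)\,\varphi_w(1-w-V).$$
In particular, $D_v(0)=\varepsilon\chi$, where $\chi=(1+\theta)/(s(v)s(1-v))$.

**Case 1: $m=2$.** Subtract $v$ from the smaller provider's utility and divide by $(1-\theta)v(1-v)$. The result is $0$ when the predictions agree. It is $A=\varepsilon\chi$ when only the smaller provider predicts $1$. When only the larger provider predicts $1$, it is
$$A'=\frac{1-\alpha}{s(v)}-\frac\alpha{s(1-v)}=\frac{\kappa^{-1}-\kappa}{1+\theta}+O(\varepsilon).$$
Let $P_{ik}$ be the probability that the larger provider predicts $i$ and the smaller predicts $k$. The game is constant-sum, so the equilibrium constraints include
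$$P_{11}A'\le P_{01}A,\qquad P_{00}A\le P_{10}A'\le P_{11}A.$$
Thus $P_{11}$, $P_{10}$ and $P_{00}$ are all $O(\varepsilon)$. By (10), the loss is less than $\tau$ for small $\varepsilon$.

**Case 2: $m\ge3$.** At $\varepsilon=0$,
$$(1+\theta)D_w(V)=s(v)\varphi_w(V)-s(1-v)\varphi_w(1-w-V).$$
By Lemma 1(c), this is negative if $w>v$ or $V>0$. For small $\varepsilon$, these finitely many values of $D_w(V)$ stay negative and bounded away from zero. In particular, only providers of reputation $v$ ever predict $1$.

Let there be $k\le1/v$ such providers, and let $P_n$ be the probability that exactly $n$ of them predict $1$. Summing their constraints for the deviations "always $0$" and "always $1$" gives
$$\sum_{n=1}^{k}nP_nD_v((n-1)v)\ge0,\qquad\sum_{n=0}^{k-1}(k-n)P_nD_v(nv)\le0.$$
The first inequality implies $\sum_{n\ge2}P_n=O(\varepsilon)P_1$. Let $d_1>0$ be the value of $-D_v(v)$ at $\varepsilon=0$. Since $(k-1)/k\le1-v$, the second inequality implies
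$$\varepsilon P_0\le\big((1-v)d_1/\chi+O(\varepsilon)\big)P_1.$$
These bounds force $P_1>0$. Combining them with (10),
$$\mathrm{SL}-\tau\le P_1\left(\frac{(1-v)d_1}\chi-\frac{v(1-\theta)}{1+\theta}+O(\varepsilon)\right).\tag{11}$$

It remains to evaluate $d_1$. The formula for $\varphi$ gives
$$(1-v)s(1-v)\varphi_v(1-2v)=1-\frac{\theta v}{s(1-2v)},\qquad(1-v)s(v)\varphi_v(v)=1-\frac v{s(2v)}.$$
Therefore
$$\frac{(1-v)d_1}\chi=\frac v{(1+\theta)^2}\left(\frac{s(v)s(1-v)}{s(2v)}-\frac{\theta s(v)s(1-v)}{s(1-2v)}\right)<\frac{v(1-\theta^2)}{(1+\theta)^2}=\frac{v(1-\theta)}{1+\theta}.$$
The inequality holds because the first fraction in parentheses is less than $1$ and the second is at least $\theta^2$. So (11) is negative for small $\varepsilon$. ∎

*Proof of Proposition 7.* Part (a) follows from Lemmas 2 and 3 and Proposition 1.

For (b), let $W=\sum_jw_ja_{f_j}$, $S=s(W)$ and $S^*=s(A_{\mu^*})$. Put $H=\sum_jw_j^2$ and $r=(1-\theta)/\theta$. Since $S\ge\theta$, provider $j$'s share after switching to $f$ is at least
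$$\frac{w_js(a_f)}{S+(1-\theta)w_j}\ge\frac{w_j}{1+rw_j}\cdot\frac{s(a_f)}S.$$
Average over $f\sim\mu^*$ and sum over $j$. Equilibrium shares sum to $1$, and Jensen's inequality gives $\sum_jw_j/(1+rw_j)\ge1/(1+rH)$. Hence $\mathbb E[S^*/S]\le1+rH$.

For each profile, $W$ has the form $A_\mu$. First-order optimality of $\mu^*$ therefore gives $\mathbb E[S/S^*]\le1$. Adding the two inequalities,
$$\mathbb E\frac{(S-S^*)^2}{SS^*}\le rH.$$
Since $g(t)=(1-\theta/s(t))/(1-\theta)$ and $\sqrt{SS^*}\ge\theta$,
$$|g(W)-g(A_{\mu^*})|\le\frac{|S-S^*|}{(1-\theta)\sqrt{SS^*}}.$$
The Cauchy–Schwarz inequality proves the stated bound.

For $\mathcal F_{\rm all}(x)$, the optimization separates over $x$. At each $x$ it maximizes the concave function $\sum_ip_i\log s(q_i)$ over probability vectors $q$. Take $q$ as in (9), with $\theta$ in place of $\kappa$ and $\Lambda=\Lambda_\theta(p)$. Then $s(q_i)=\max(\theta,p_i/\Lambda)$. So $p_i/s(q_i)\le\Lambda$, with equality when $q_i>0$. These are the optimality conditions. By strict concavity, $A_{\mu^*}$ is unique almost surely. Finally, $\sum_ip_ig(q_i)=\sum_iq_i\Lambda=\Lambda$. ∎

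## Appendix B. Proof for Section 4

*Proof of Proposition 8.* Write $\mathrm{OPT}=\mathrm{OPT}(\mathcal F)$. Call an affine function *normalized* if its coefficient vector, including the constant term, has length $1$.

Consider any subset of the support of $x$ that lies in no hyperplane. By compactness, the maximum of $|\ell|$ on this subset is bounded away from zero over normalized $\ell$. There are finitely many such subsets. Hence there are $0<\delta\le B$ such that, for every normalized $\ell$,
$$\mathbb P[|\ell(x)|<\delta]\le\beta\qquad\text{and}\qquad|\ell(x)|\le B.$$
Fix $\Gamma>B/\delta$ and a positive integer $J$ with $\beta+1/J<\varepsilon\kappa\,\mathrm{OPT}$.

**Construction.** Let $h^*(x,y)$ optimize (1). Give each user a level $L$, independent of $(x,y)$. The level is $0$ with probability $\varepsilon$ and is otherwise uniform on $\{1,\dots,J\}$. On level $0$, set $f^\circ=y$. On every other level, let $f^\circ$ be correct with conditional probability $h^*(x,y)$. Set $t=\Gamma^Lf^\circ$.

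The predictor $f^\circ=\operatorname{sgn}t$ lies in $\mathcal F_{\rm lin}(x,t)$ and has risk $(1-\varepsilon)U_\kappa(\mathcal F)$. By Proposition 1, it suffices to show that it is strictly dominant.

**Margins on each level.** On a level $L\ge1$, the conditional margin of $f^\circ$ against any $f\in\mathcal F$ is $M(h^*,a_f)\ge0$. Against $f^\circ$ itself it is $0$. Against $-f^\circ$ it is $\kappa\mathbb Eh^*-\mathbb E[1-h^*]$. This is also nonnegative, being the sum of the margins of $h^*$ against the two constant predictors. On level $0$, the conditional margin against any predictor is $\kappa$ times that predictor's conditional risk.

Now take $f'=\operatorname{sgn}(\lambda t+\ell(x))$. We may assume either that $\ell$ is normalized, or that $\ell\equiv0$ and $\lambda\neq0$. Put $f=\operatorname{sgn}\ell\in\mathcal F$.

**Case 1: $\ell\equiv0$ or $|\lambda|\Gamma>B$.** On every level $L\ge1$, we have $f'=\operatorname{sgn}(\lambda)f^\circ$. If $\lambda>0$, the total margin is positive unless $f'$ is always correct on level $0$, in which case $f'=f^\circ$ almost surely. If $\lambda<0$, then $\lambda t$ has sign $-y$ on level $0$, so $f'$ is wrong there whenever $f$ is. The total margin is then at least $\varepsilon\kappa\,\mathrm{OPT}>0$.

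**Case 2: $\ell$ is normalized and $|\lambda|\Gamma\le B$.** There are three kinds of level.

- If $|\lambda|\Gamma^L<\delta$, then $f'=f$ except with conditional probability at most $\beta$. Level $0$ is of this kind.
- If $|\lambda|\Gamma^L>B$, then $f'=\pm f^\circ$.
- At most one level has $\delta\le|\lambda|\Gamma^L\le B$. It has probability at most $1/J$, and its conditional margin is at least $-1$.

Summing over levels and using the Lipschitz property,
$$M(a_{f^\circ},a_{f'})\ge\varepsilon\kappa\,\mathrm{OPT}-\beta-1/J>0.$$
This proves strict dominance.

**Harmfulness.** Write $\gamma=\gamma(\mathcal F)$. Evaluating the definition of $\gamma$ at a predictor of minimum risk gives $\gamma\le\mathrm{OPT}$. If $\beta<\kappa C\gamma^3$, we can therefore choose $\varepsilon$ strictly between $\beta/(\kappa\,\mathrm{OPT})$ and $C\gamma^2$. Then
$$U_\kappa(\mathcal F)-C\gamma^2<(1-\varepsilon)U_\kappa(\mathcal F)<\mathrm{OPT}.$$
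By Proposition 2(a), the added feature is harmful. ∎
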